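# Spurious Interactions in Gaussian Process Model Selection from Particle Snapshots: The Exponent 3/16 and a Sharp Evidence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Kulick and Tang decide whether a second-order particle system has energy-based or alignment-based interactions by giving each kernel a Matérn prior and maximizing the marginal likelihood. We determine the limits of this procedure for $M$ independent noisy snapshots of a fixed number of agents. Masses and friction are known, and positions and velocities are independent and satisfy regularity and symmetry assumptions.

Suppose that one type of interaction is absent, and that the amplitude and length scale of its prior are trained to the global optimum while the other hyperparameters are fixed. We prove that the trained amplitude vanishes with probability $M^{-\theta_\nu+o(1)}$, where $\theta_\nu>0$ depends only on the Matérn order $\nu\ge1/2$. The probability of selecting the correct model therefore tends to zero. We find $\theta_{1/2}=3/16$, the persistence exponent associated with random polynomials without real zeros, and $3/16\le\theta_{3/2}\le21/80$.

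The spurious gain in log marginal likelihood is $(1+o_{\mathbb P}(1))\log\log M$. Requiring a gain of $\gamma\log\log M$ restores consistency for $\gamma>1$ and fails for $\gamma<1$. Over Sobolev kernels with a fixed fraction of their mass at observed distances, the corrected rule attains the best detection rate possible when the smoothness is unknown.

## 1 Introduction

Flocks, schools and swarms are often modeled by agents that respond to the relative positions and velocities of their neighbors. For $N$ agents of unit mass in $\mathbb R^d$, a standard model is

$$
\ddot x_i=F(x_i,\dot x_i)+\frac1N\sum_{j=1}^N\Big[\phi^E(|x_j-x_i|)(x_j-x_i)+\phi^A(|x_j-x_i|)(\dot x_j-\dot x_i)\Big].\tag{1.1}
$$

Here $F$ describes friction and self-propulsion, $\phi^E$ is the energy kernel, and $\phi^A$ is the alignment kernel. Cucker–Smale flocking has $\phi^E=0$, while models of milling typically have $\phi^A=0$. Deciding which kernel vanishes identifies the mechanism behind an observed pattern.

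### 1.1 The model selection problem

Feng, Kulick and Tang [1] place independent Matérn Gaussian process (GP) priors on the two kernels. They train the amplitudes and length scales by maximum marginal likelihood, and read off the types of interaction from the fitted model. In their analysis of flocking fish, for example, the energy term is removed because its estimate is identically zero [1, §4.4].

Their evidence for this selection step is numerical. We ask how often it removes an absent interaction, and how much any other rule could improve on it.

### 1.2 Limits of model selection by Gaussian processes

We work with independent snapshots whose positions and velocities are independent, the setting in which [1] proves coercivity. The force $F$ is known. Under Assumptions 3.1 and 3.2, and with global optimization, we prove the following.

- An absent interaction receives amplitude zero with probability $M^{-\theta_\nu+o(1)}$ (Theorem 3.3). The exponent does not depend on $N$, $d$, the noise level, the sampling law or the type tested. It equals $3/16$ for the exponential covariance.
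- The upper bound on this probability persists when the noise level and the other prior are also trained, over compact sets (Proposition 3.4).
- The log evidence for an absent interaction is asymptotic to $\log\log M$, with constant exactly one (Theorem 3.5).
- Thresholding the evidence above this level detects kernels of Sobolev order $s\ge1$ and size $(\sqrt{\log\log M}/M)^{2s/(4s+1)}$, within the classes (3.2). No rule improves this order over a range of $s$ (Theorem 3.6).

The cause of the failure is the free length scale. Each octave between $1/M$ and $1$ gives the noise a further chance to resemble an interaction. Correct selection requires a score process to stay below zero across all these octaves, which is a persistence event.

### 1.3 Relevant works

Convergence rates for interaction kernels are established in [2] for GP estimators and in [3] for second-order systems. Minimax rates for a snapshot model are given in [4]. These works concern estimation error. A recent procedure for choosing among mechanisms of collective motion is developed in [5].

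For a single variance component with a fixed covariance shape, Crainiceanu and Ruppert [6] derive the null law of the likelihood ratio and find a substantial atom at zero. Our length scale is a parameter that is present only under the alternative, the situation studied by Davies [7]. In normal mixtures such a parameter makes the likelihood ratio diverge at an iterated logarithmic rate [8, 9]. We know of no earlier determination of the polynomial decay of the atom at zero for GP marginal likelihood.

The rate in Theorem 3.6 is Spokoiny's adaptive testing rate [10], and our lower bound adapts his mixture argument. Adaptation by scanning the scale of a kernel statistic also appears in [11]. What we add is that the evidence computed in [1] attains this rate, with nonlocal observations and an unknown second kernel.

The persistence problem for the correlation $\operatorname{sech}(t/2)$ arose in work of Dembo, Poonen, Shao and Zeitouni on random polynomials [12]. Its exponent was found by Poplavskyi and Schehr [13] and proved by FitzGerald, Tribe and Zaboronski [14]. We use that value as an input. Our reduction to it uses Gaussian interpolation with Stein kernels [15], the Gaussian correlation inequality [16], and a Cameron–Martin shift as in [17].

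### 1.4 Notation and preliminaries

**Notation.** We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. If $\pm A\preceq B$, then $\|A\|\le\|B\|$ and $\|A\|_F\le\|B\|_F$. Constants $c,C>0$ do not depend on $M$, which is always taken large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(M^{-b})$ for every $b$.

**Preliminaries on probability.** Besides Slepian's inequality and the Cameron–Martin formula, we use four results.

- **(P1)** [18, 19] If $\xi$ has independent standard normal or Rademacher entries, $A$ is symmetric and $p\ge1$, then
$$\|\xi^\top A\xi-\operatorname{tr}A\|_{L^p}\le C(\sqrt p\,\|A\|_F+p\|A\|).$$
For Gaussian $\xi$ and $A\succeq0$, this centered form exceeds $2\sqrt x\|A\|_F+2x\|A\|$ with probability at most $e^{-x}$.
- **(P2)** [16] A centered Gaussian measure satisfies $\mathbb P(\bigcap_i\mathcal C_i)\ge\prod_i\mathbb P(\mathcal C_i)$ for finitely many closed, convex, origin-symmetric sets.
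- **(P3)** [20] Consider a $U$-statistic of order two in $M$ i.i.d. variables, with bounded kernel of second moment at most $v$. It is within $C(\sqrt{vx/M}+x/M)$ of its mean with probability at least $1-2e^{-x}$.
- **(P4)** [12–14] The centered stationary Gaussian process $G$ with correlation $\operatorname{sech}(t/2)$ satisfies
$$\lim_{T\to\infty}T^{-1}\log\mathbb P\Big(\sup_{[0,T]}G\le0\Big)=-3/16.$$

## 2 Methodology

### 2.1 Observations and priors

Fix the type to be tested, either $E$ or $A$. Write $\phi$ for its kernel and $\phi^\circ$ for the other kernel. For a state $Y=(x_i,v_i)_{i\le N}$ and a pair $e=\{i,j\}$, put $r_e=|x_j-x_i|$ and

$$
u_e^E=\tfrac1N(\mathbf e_i-\mathbf e_j)\otimes(x_j-x_i),\qquad u_e^A=\tfrac1N(\mathbf e_i-\mathbf e_j)\otimes(v_j-v_i).
$$

Let $u_e$ be the vector of the tested type. Its force field is $f_\varphi(Y)=\sum_e\varphi(r_e)u_e$, and $f^\circ_\varphi$ is defined likewise for the other type. After subtracting $F$, we observe $Y_m$ and

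$$
Z_m=f_\phi(Y_m)+f^\circ_{\phi^\circ}(Y_m)+\sigma\xi_m,\qquad m=1,\dots,M.\tag{2.1}
$$

The $\xi_m\sim\mathcal N(0,I_{dN})$ are independent of each other and of the states. We stack the $Z_m$ and $\xi_m$ into vectors $Z,\xi\in\mathbb R^{dNM}$.

The tested kernel has prior covariance $a\,k_\nu((r-r')/\omega)$, where $k_\nu$ is the Matérn correlation of order $\nu$. Its stacked force has covariance $aK^{(\omega)}$, where $K^{(\omega)}$ has blocks

$$
K^{(\omega)}_{mm'}=\sum_{e,e'}k_\nu\big((r_e^m-r_{e'}^{m'})/\omega\big)\,u_e^m(u_{e'}^{m'})^\top .
$$

Let $P$ be the covariance of the other force under its prior.

### 2.2 Selection via maximum marginal likelihood

The training objective of [1, §2.2] is, up to a constant,

$$
\mathrm{NLML}(a,\omega)=\tfrac12Z^\top\Sigma^{-1}Z+\tfrac12\log\det\Sigma,\qquad\Sigma=\sigma^2I+P+aK^{(\omega)}.
$$

Fix any $\bar\omega>0$ and define the evidence for the tested type by

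$$
\Lambda_M=\sup_{a\ge0,\ 0<\omega\le\bar\omega}\big[\mathrm{NLML}(0,\omega)-\mathrm{NLML}(a,\omega)\big].\tag{2.2}
$$

Amplitude zero is a global optimum exactly when $\Lambda_M=0$. At any parameter with a positive gain, the posterior mean of the tested kernel is nonzero.

## 3 Theoretical analysis

Throughout, $N\ge2$, $d\ge1$ and $\sigma>0$ are fixed.

**Assumption 3.1.** The states $Y_m$ are i.i.d. Within a state, the positions are i.i.d. with a bounded, compactly supported density of bounded variation. The velocities are i.i.d., independent of the positions, bounded, nonconstant, and symmetric about their mean.

Let $R$ be the diameter of the support of the positions.

**Assumption 3.2.** We have $\nu\ge1/2$. The prior for $\phi^\circ$ is a fixed centered GP $\psi$ on $[0,R]$ with $\mathbb E|\psi(r)-\psi(r')|^2\le C|r-r'|$. The true $\phi^\circ$ belongs to its reproducing kernel Hilbert space (RKHS).

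This covers all Matérn priors of order at least $1/2$. The zero prior covers the case in which the other force is known and has been subtracted.

### 3.1 The probability of correct selection

Let $G$ be the centered stationary Gaussian process with correlation $\varrho_\nu$, and let $\theta_\nu$ be its persistence exponent:

$$
\varrho_\nu(t)=\frac{e^{t/2}\int k_\nu(u)k_\nu(e^tu)\,du}{\int k_\nu(u)^2\,du},\qquad
\theta_\nu=-\lim_{T\to\infty}\frac1T\log\mathbb P\Big(\sup_{[0,T]}G\le0\Big).\tag{3.1}
$$

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, we have $0<\theta_\nu<\infty$. If $\phi=0$, then*

$$
\mathbb P(\Lambda_M=0)=M^{-\theta_\nu+o(1)}.
$$

*Moreover, $\theta_{1/2}=3/16$ and $3/16\le\theta_{3/2}\le21/80$.*

The proof is in Appendix C, and the two exponents are evaluated in Section 4. The same appendix shows that training further hyperparameters does not remove the failure.

**Proposition 3.4.** *In the setting of Theorem 3.3, let the other prior be Matérn of a fixed order at least $1/2$. Minimize the NLML also over its amplitude and length scale in a compact subset of $(0,\infty)^2$, and over the noise variance in a compact interval of $(0,\infty)$ containing $\sigma^2$. If $\phi=0$, the probability that some global minimizer has $a=0$ is at most $M^{-\theta_\nu+o(1)}$.*

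### 3.2 The size of the spurious evidence

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, if $\phi=0$, then $\Lambda_M/\log\log M\to1$ in probability.*

The proof is in Appendix D. Consider the rule that keeps the tested type when $\Lambda_M>\gamma\log\log M$. Its probability of keeping an absent type tends to zero for $\gamma>1$ and to one for $\gamma<1$.

### 3.3 Optimality of the thresholded rule

Define a weight $q$ by $\int\varphi q=\mathbb E\sum_e\varphi(r_e)|u_e|^2$, and put $\|\varphi\|_q^2=\int\varphi^2q$. Up to a constant factor, this is the norm in the coercivity condition of [1]. Set $\varepsilon_M(s)=(\sqrt{\log\log M}/M)^{2s/(4s+1)}$ and

$$
\mathcal K_s(B,\varepsilon)=\big\{\phi\in H^s(\mathbb R):\ \|\phi\|_{H^s}\le B,\ \ \|\phi\|_2\le B\|\phi\|_q,\ \ \|\phi\|_q\ge\varepsilon\big\}.\tag{3.2}
$$

The middle condition excludes kernels concentrated at distances that are almost never observed.

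**Theorem 3.6.** *Suppose Assumptions 3.1 and 3.2 hold.*

1. *For every $s\ge1$, $B>0$ and $\gamma>1$, there is $C_0$ such that*
$$\inf_{\phi\in\mathcal K_s(B,C_0\varepsilon_M(s))}\mathbb P_\phi(\Lambda_M>\gamma\log\log M)\to1.$$
2. *Let $1\le s_1<s_2$ and let $B$ be sufficiently large. There is $c_0>0$ such that every sequence of selection rules, even with $\phi^\circ$ known, satisfies*
$$\liminf_{M\to\infty}\Big[\mathbb P_0(\text{keep})+\sup_{s\in[s_1,s_2]}\ \sup_{\phi\in\mathcal K_s(B,c_0\varepsilon_M(s))}\mathbb P_\phi(\text{discard})\Big]\ge1.$$

The proof is in Appendix E. The rule does not use $s$, and there is no upper restriction on $s$ in terms of $\nu$. In particular, it detects every fixed $H^1$ kernel with $\|\phi\|_q>0$.

## 4 Examples

The experiments of [1] use $\nu=1/2$ and $\nu=3/2$. The correlation (3.1) is unchanged by dilating $k_\nu$.

**The exponential covariance.** For $k(u)=e^{-|u|}$,

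$$\varrho_{1/2}(t)=\frac{2e^{t/2}}{1+e^t}=\operatorname{sech}(t/2).$$

Hence $\theta_{1/2}=3/16$ by (P4).

**The Matérn 3/2 covariance.** For $k(u)=(1+|u|)e^{-|u|}$, integration gives

$$\varrho_{3/2}(t)=\tfrac45\operatorname{sech}(t/2)+\tfrac15\operatorname{sech}^3(t/2).$$

The arithmetic–geometric mean inequality and convexity of $\log\cosh$ give

$$\operatorname{sech}(7t/10)\le\operatorname{sech}^{7/5}(t/2)\le\varrho_{3/2}(t)\le\operatorname{sech}(t/2).$$

Slepian's inequality and (P4) yield $3/16\le\theta_{3/2}\le\frac75\cdot\frac3{16}=21/80$.

**Cucker–Smale dynamics.** Take the initial law of the Cucker–Smale experiment in [1]: ten agents, positions uniform on $[-2,2]^2$, and velocities uniform on $[-1,1]^2$. The kernels are $\phi^E=0$ and $\phi^A(r)=(1+r^2)^{-1/4}$. Noisy snapshots from this law satisfy our assumptions. For either covariance, the energy term is therefore removed with probability at most $M^{-3/16+o(1)}$.

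This does not conflict with the small errors reported in [1]. Those experiments use small samples and a local optimizer, and a nonzero estimate can be small. The decay is also slow: halving $M^{-3/16}$ takes about forty times more data.

## 5 Final remarks and future work

In the snapshot model, global maximization of the marginal likelihood is an inconsistent selection rule. A threshold just above $\log\log M$ repairs it, and the repaired rule has the optimal adaptive detection rate on the classes (3.2).

Our results are asymptotic in $M$. They do not cover several dependent frames of one trajectory, or unknown friction parameters. When the noise level and the other prior are trained, we prove only the upper bound of Proposition 3.4. The exact value of $\theta_{3/2}$ is also left open.

## Appendix A. Estimates for the covariance matrices

Dividing the data by $\sigma$, we take $\sigma=1$. Write $\omega=\bar\omega e^{-t}$ with $t\ge0$. We use the following notation.

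| Variable | Definition |
|---|---|
| $\ell$, $j_*$ | $\log M$, $\lceil4\ell\rceil$ |
| $k(u)$, $k_t(u)$ | $k_\nu(u/\bar\omega)$, $k(e^tu)$ |
| $K_t$ | $K^{(\omega)}$ |
| $W$, $S$, $\tilde K_t$ | $(I+P)^{-1/2}$, $I-W^2$, $WK_tW$ |
| $\kappa_t$ | $\sqrt2\,\Vert q\Vert_2\Vert k\Vert_2\,Me^{-t/2}$ |
| $\mathcal T=[T_-,T_+]$ | $[50\log\ell,\ \ell-50\log\ell]$ |

The function $k$ is positive, Lipschitz and decreasing in $|u|$, and both $k$ and $k'$ decay exponentially. We have $\hat k_t(\lambda)=ce^{-t}(c'+e^{-2t}\lambda^2)^{-\nu-1/2}$, whose logarithmic derivative in $t$ lies in $[-1,2\nu]$. Thus

$$
\pm\partial_tK_t\preceq2\nu K_t,\qquad K_{t'}\preceq e^{2\nu|t-t'|}K_t,\tag{A.1}
$$

and the same holds for $\tilde K_t$.

The density of $x_1-x_2$ is Lipschitz by Assumption 3.1. Hence $q$ is Lipschitz on $[0,\infty)$, and its extension by zero has bounded variation. The distances of any two different pairs have a bounded joint density, as one sees by conditioning on their common agent if there is one. Therefore

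$$
\mathcal I(\varphi,\psi):=\mathbb E\langle f_\varphi(Y),f_\psi(Y)\rangle=\int\varphi\psi q+\iint\varphi(r)\psi(r')g(r,r')\,dr\,dr',\tag{A.2}
$$

with $g$ bounded and compactly supported. Moreover,

$$
\|\varphi\|_q^2\le\mathcal I(\varphi,\varphi)\le C\|\varphi\|_2^2.\tag{A.3}
$$

The lower bound is the coercivity theorem of [1, §3.2]. It holds because the forces exerted on one agent by two others are conditionally i.i.d., so their inner product has nonnegative mean.

Next, consider a prior satisfying the increment bound of Assumption 3.2, and replace its sample path by a step function on $m$ equal intervals. The stacked force changes by at most $CM/m$ in mean square, and the new force lies in a fixed space of dimension at most $m$. So the eigenvalues, in decreasing order, satisfy

$$
\sum_{i>m}\lambda_i(K_0)+\sum_{i>m}\lambda_i(P)\le CM/m,\qquad\operatorname{tr}S\le C\sqrt M.\tag{A.4}
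$$

The last bound follows from $\lambda_i(S)\le\min(1,\lambda_i(P))$ with $m=\lceil\sqrt M\rceil$.

**Lemma A.1.** *The following hold w.o.p.*

*(a) For all $t\ge0$, $\|K_t\|\le C(Me^{-t}+\ell^2)$ and $cM\le\operatorname{tr}K_t\le CM$.*

*(b) For $t,t'\in[0,T_+]$, we have $\|K_t\|_F\asymp\kappa_t$ and*
$$2\operatorname{tr}(K_tK_{t'})=\kappa_t\kappa_{t'}\big[\varrho_\nu(t-t')+O(e^{-(t+t')/2}+\ell^{-24})\big].$$

*(c) For all $t\ge0$, $\operatorname{tr}(S\tilde K_t)\le\operatorname{tr}(SK_t)\le C\ell^2\sqrt M$.*

*(d) For all $t\ge0$, both $\tilde K_t$ and $W\tilde K_tW$ are within $M^{-1/5}\|K_t\|_F$ of $K_t$ in Frobenius norm. Also $\|\tilde K_t\|_F^2\ge c\min(e^t,\sqrt M)\|\tilde K_t\|^2$.*

*In addition, the following holds with probability tending to one.*

*(e) We have $\int_{\ell+\log\ell}^\infty\|\partial_tK_t\|_F\,dt\le\ell^{-1/4}\sqrt M$, and $\pm\partial_tK_t\preceq e^{-(t-j_*)}K_t$ for $t\ge j_*$.*

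*Proof.* Write $K_t=\mathsf U\mathsf G_t\mathsf U^\top$. Here $\mathsf G_t$ is the Gram matrix of $k_t$ on the $M\binom N2$ observed distances. The matrix $\mathsf U$ is block diagonal with columns $u_e^m$, so $\|\mathsf U\|\le C$.

(a) By Bernstein's inequality, w.o.p. every interval of length $\ell^2/M$ contains at most $C\ell^2$ distances. Every row sum of $\mathsf G_t$ is then at most $C(Me^{-t}+\ell^2)$.

The function $M^{-1}\operatorname{tr}K_t$ is an average of i.i.d. bounded functions that are continuous on $[0,\infty]$. Its mean is at least $\int q>0$, by (A.3) applied to a draw from the prior. The uniform law of large numbers and the bounded differences inequality give the trace bound w.o.p.

(b) The diagonal blocks contribute $O(M)$ to the trace. The rest is $M(M-1)$ times a $U$-statistic with the bounded kernel $h=\operatorname{tr}((K_t)_{12}(K_{t'})_{21})$. Applying (A.2) to both snapshots gives

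$$\mathbb Eh=\iint(k_tk_{t'})(r-r')q(r)q(r')\,dr\,dr'+O(e^{-t-t'}),$$

since each term containing $g$ is at most $C\|k_t\|_1\|k_{t'}\|_1$. Bounded variation gives $\int q(r)q(r+u)\,dr=\|q\|_2^2+O(|u|)$. With $w=e^{-(t+t')/2}$, it follows that

$$\mathbb Eh=\|q\|_2^2\|k\|_2^2\,w\,\varrho_\nu(t-t')+O(w^2).$$

Also $\mathbb Eh^2\le Ce^{-\max(t,t')}\le Cw$, and $Mw\ge\ell^{50}$. Apply (P3) with $x=\ell^2$ on a grid of mesh $1/M$, and use (A.1) between grid points. This proves the expansion. The expansion gives $\|K_t\|_F\asymp\kappa_t$ for $t$ above a constant, and (A.1) extends this down to $t=0$.

(c) The first inequality follows from $WSW\preceq S$. Reflecting all velocities of one snapshot about their mean preserves the law of the states. It changes the signs of the $u_e^A$, and fixes the $u_e^E$ and the distances.

Thus $\operatorname{tr}(SK_t)$ has the law of $\epsilon^\top A\epsilon$, where $\epsilon$ is an independent Rademacher vector and $A_{mm'}=\operatorname{tr}(S_{mm'}(K_t)_{m'm})$. The matrix $A$ is positive semidefinite, with $\operatorname{tr}A\le C\operatorname{tr}S\le C\sqrt M$. Now (P1) with $p=\ell^2$ proves the claim for integers $t\le\ell$, and (A.1) covers the points between them. For $t\ge\ell$, use $\operatorname{tr}(SK_t)\le\|K_t\|\operatorname{tr}S$.

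(d) For all $t$ we have $\|K_t\|_F^2\ge(\operatorname{tr}K_t)^2/(dNM)\ge cM$. Use this bound for $t\ge T_+$, and (b) for $t\le T_+$. Together with (a), they give

$$\|K_t\|_F^2\ge cM\ell^{-50}\|K_t\|,\qquad\|K_t\|_F^2\ge c\min(e^t,\sqrt M)\|K_t\|^2.$$

For $V\in\{W,W^2\}$ we have $(I-V)^2\preceq S$, so

$$\|K_t-VK_tV\|_F\le2\big(\|K_t\|\operatorname{tr}(SK_t)\big)^{1/2}\le C\ell^{26}M^{-1/4}\|K_t\|_F.$$

Both claims follow.

(e) The diagonal of $\partial_t\mathsf G_t$ vanishes, and differences of distances have bounded densities. Hence $\mathbb E\|\partial_tK_t\|_F^2\le CM^2e^{-t}$, and Markov's inequality gives the first claim.

With probability $1-O(1/M)$, all distances are at least $M^{-3}$ apart. Since $k(u)+|uk'(u)|\le Cu^{-2}$, we then have $\|\mathsf G_t-I\|+\|\partial_t\mathsf G_t\|\le CM^7e^{-2t}$. This gives the second claim. ∎

## Appendix B. Reduction to a score process

We condition on states satisfying Lemma A.1, and all bounds are uniform over such states. Let $\phi=0$, so that $Z=b+\xi$, where $b$ is the stacked force of $\phi^\circ$. The RKHS assumption gives $bb^\top\preceq CP$. Set

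$$\beta=Wb,\qquad\zeta=WZ=\beta+W\xi,\qquad Q(A)=\zeta^\top A\zeta-\operatorname{tr}(W^2A).$$

Then $\beta\beta^\top\preceq CS$, and in particular $|\beta|\le C$. Everything below also holds with $-\beta$ in place of $\beta$.

Let $\mathcal L(a,t)$ be the gain inside the supremum (2.2), and let $H=a\tilde K_t(I+a\tilde K_t)^{-1}$. Then

$$
2\mathcal L(a,t)=\zeta^\top H\zeta-\log\det(I+a\tilde K_t)=Q(H)-\operatorname{tr}(SH)-\Delta,\tag{B.1}
$$

where

$$\Delta=\sum_i\int_0^{a\lambda_i(\tilde K_t)}\frac{u\,du}{(1+u)^2},\qquad\tfrac12\|H\|_F^2\le\Delta\le\tfrac12a^2\|\tilde K_t\|_F^2.$$

By (P1) and $|\beta|\le C$, we have $\|Q(A)\|_{L^p}\le C(\sqrt p\|A\|_F+p\|A\|)$ for symmetric $A$. We record two consequences.

First, let $A_z$ be a $C^1$ family of symmetric matrices indexed by a unit square. Suppose that $A_z$ and its first derivatives have Frobenius norm at most $\alpha$ and operator norm at most $\alpha'$. The embedding $W^{1,3}\subset L^\infty$ and Markov's inequality with $p=3x$ give

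$$
\mathbb P\Big(\sup_z|Q(A_z)|>C(\sqrt x\,\alpha+x\alpha')\Big)\le e^{-x},\qquad x\ge1.\tag{B.2}
$$

Second, call an interval $J$ with left endpoint $t'$ *$\eta$-short* if $\int_J\|\partial_t\tilde K_t\|_F\,dt\le\eta\|\tilde K_{t'}\|_F$. Put $A=W\tilde K_{t'}W$. Integrating $Q(\partial_t\tilde K_t)$, and bounding the terms containing $\beta$, gives

$$
\Big\|\sup_{t\in J}\big|Q(\tilde K_t)-(\xi^\top A\xi-\operatorname{tr}A)\big|\Big\|_{L^p}\le C\big(p\eta\|\tilde K_{t'}\|_F+\sqrt p\,\|\tilde K_{t'}\|\big).\tag{B.3}
$$

For $\eta\le1$, intervals of length $c\eta$ are $\eta$-short by (A.1). By Lemma A.1(e), the half-line $[\ell+\log\ell,\infty)$ is $C\ell^{-1/4}$-short.

Define cells $I_j=[j,j+1]$ for $0\le j<j_*$, and $I_{j_*}=[j_*,\infty)$. Put $n_j=\min(e^j,\sqrt M)$. On $I_j$, measure the amplitude by $y=a\sup_{t\in I_j}\|\tilde K_t\|$.

**Lemma B.1.** *Fix $0<\delta\le1/8$.*

*(i) For $y_0\ge\delta$, the probability that $\mathcal L(a,t)>0$ for some $t\in I_j$ and $y\ge y_0$ is at most $C_\delta e^{-c_\delta n_j}y_0^{-c_\delta}$.*

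*(ii) Outside an event of probability $C_\delta e^{-c_\delta n_j}$, for all $t\in I_j$ and $y\le\delta$,*

$$
\Big|2\mathcal L+\operatorname{tr}(SH)-aQ(\tilde K_t)+\tfrac12a^2\|\tilde K_t\|_F^2\Big|\le2\delta a^2\|\tilde K_t\|_F^2.\tag{B.4}
$$

*Consequently, outside an event of probability $C_\delta e^{-c_\delta n_j}$,*

$$
\sup_{a\ge0}\mathcal L(a,t)\le\frac{Q(\tilde K_t)_+^2}{4(1-4\delta)\|\tilde K_t\|_F^2}\qquad\text{for all }t\in I_j.\tag{B.5}
$$

*Proof.* Parametrize the last cell by $1-e^{-(t-j_*)}$. By Lemma A.1(e), the bounds (A.1) hold in this parameter, so every cell can be treated as a unit interval. Within a cell, each eigenvalue of $\tilde K_t$ varies by a bounded factor.

(i) For $y\ge\delta$, Lemma A.1(d) gives

$$\Delta\ge\frac{a^2\|\tilde K_t\|_F^2}{2(1+y)^2}\ge c_\delta n_j.$$

The largest eigenvalue alone gives $\Delta\ge\log(cy)-1$. Hence $\Delta\ge c_\delta(n_j+\log(y/\delta))$.

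Consider a square $t\in I_j$, $i\le\log(y/y_0)\le i+1$. On it, $\Delta$ varies by a bounded factor. Both partial derivatives of $H$ satisfy

$$\pm\partial H=\pm(I+a\tilde K_t)^{-1}\,\partial(a\tilde K_t)\,(I+a\tilde K_t)^{-1}\preceq CH.$$

Let $\Delta_0$ be the infimum of $\Delta$ on the square. Apply (B.2) with $\alpha=C\sqrt{\Delta_0}$, $\alpha'=C$ and $x=c\Delta_0$, for a small $c$. Outside an event of probability $Ce^{-c\Delta_0}$, we get $Q(H)\le\Delta$, and hence $\mathcal L\le0$, throughout the square. (If $x<1$, the probability bound is trivial.) Sum over $i\ge0$.

(ii) Write $H=a\tilde K_t-a^2D$, where $D=\tilde K_t^2(I+a\tilde K_t)^{-1}$. For $(t,y)\in I_j\times[0,1]$, the matrix $D$ and its first derivatives have Frobenius norm at most $C\|\tilde K_t\|\|\tilde K_t\|_F$ and operator norm at most $C\|\tilde K_t\|^2$.

By (B.2) with $x=c_\delta n_j$, we have $|Q(D)|\le\delta\|\tilde K_t\|_F^2$ outside the stated event. For $y\le\delta$ we also have

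$$0\le\tfrac12a^2\|\tilde K_t\|_F^2-\Delta\le\delta a^2\|\tilde K_t\|_F^2.$$

This proves (B.4). For (B.5), use $\operatorname{tr}(SH)\ge0$, maximize the resulting quadratic in $a$, and apply (i) with $y_0=\delta$. ∎

Choose a grid $(t_i)$ in $\mathcal T$ that includes the endpoints, has mesh at most $\ell^{-3}$, and has at most $\ell^4$ points. Define

$$A_i=K_{t_i}/\kappa_{t_i},\qquad X_i=\xi^\top A_i\xi-\operatorname{tr}A_i,\qquad\Pi_T(z)=\mathbb P\Big(\sup_{[0,T]}G\le z\Big).$$

The events of interest have polynomially small probability. We therefore need a Gaussian approximation with multiplicative error.

**Lemma B.2.** *Suppose only that Lemma A.1(a)–(d) hold.*

*(i) W.o.p., $Q(\tilde K_t)/\kappa_{t_i}=X_i+O(1/\ell)$ for all $i$ and $t\in[t_i,t_{i+1}]$, and likewise at the last grid point. Also $\operatorname{tr}(S\tilde K_t)\le C\ell^{-23}\kappa_t$ on $\mathcal T$.*

*(ii) Let $T=T_+-T_-$. For fixed $\epsilon>0$, uniformly in $z\in\mathbb R$,*

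$$
\tfrac12\Pi_T(z-\epsilon)-e^{-\ell^2/4}\le\mathbb P(\max_iX_i\le z)\le2\Pi_T(z+\epsilon)+e^{-\ell^2/4}.
$$

*Proof.* On $\mathcal T$ we have $\|K_t\|\le C\ell^{-25}\kappa_t$ and $\kappa_t\ge c\ell^{25}\sqrt M$. For (i), apply (B.3) with $\eta=C\ell^{-3}$ and $p=\ell^2$. Then replace $W\tilde K_{t_i}W$ by $K_{t_i}$, using Lemma A.1(d) and (P1). The trace bound follows from Lemma A.1(c).

For (ii), take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[\epsilon/2,\infty)$. Put $\Psi(x)=\exp(-\ell^2\sum_i\chi(x_i-z))$. Then

$$\mathbf 1_{\{\max x_i\le z\}}\le\Psi(x)\le\mathbf 1_{\{\max x_i\le z+\epsilon/2\}}+e^{-\ell^2},\qquad\sum_{i,j}|\partial_{ij}\Psi|\le C_\epsilon\ell^{12}\Psi.$$

Let $\mathbf G=(G_{t_i})$ be independent of $\xi$. Set $X^u=\sqrt u\,X+\sqrt{1-u}\,\mathbf G$ and $m(u)=\mathbb E\Psi(X^u)$. Gaussian integration by parts gives

$$\mathbb E[X_ih(X)]=\sum_j\mathbb E[\Gamma_{ij}\,\partial_jh(X)],\qquad\Gamma_{ij}=2\xi^\top A_iA_j\xi,$$

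for smooth $h$ with bounded derivatives. Therefore

$$m'(u)=\frac12\sum_{i,j}\mathbb E\big[\partial_{ij}\Psi(X^u)\,(\Gamma_{ij}-\varrho_\nu(t_i-t_j))\big].$$

We have $\|A_iA_j\|_F\le C\ell^{-25}$. By Lemma A.1(b) and (P1),

$$\max_{i,j}|\Gamma_{ij}-\varrho_\nu(t_i-t_j)|\le C\ell^{-23}$$

outside an event of probability $\ell^8e^{-\ell^2}$. Using Cauchy–Schwarz on that event, we obtain

$$|m'(u)|\le C_\epsilon\ell^{-11}m(u)+e^{-\ell^2/3}.$$

Grönwall's inequality gives $m(1)=(1+o(1))m(0)+O(e^{-\ell^2/3})$.

Finally, $\varrho_\nu$ is smooth, so $G$ has a Gaussian derivative of bounded variance. The oscillation of $G$ on every grid interval is thus below $\epsilon/2$, outside an event of probability $e^{-\ell^2}$. This proves the upper bound. For the lower bound, use the same comparison with $z-\epsilon$ in place of $z$. ∎

## Appendix C. Proof of the selection probability

**Lemma C.1.** *The limit $\theta_\nu$ exists and lies in $(0,\infty)$. For fixed $|z|\le1/2$,*

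$$\log\Pi_T(z)=-(\theta_\nu+O(|z|)+o(1))\,T.$$

*For every $\delta>0$, $\Pi_T((1-\delta)\sqrt{2\log T})\to0$.*

*Proof.* We have $0<\varrho_\nu(t)\le Ce^{-|t|/2}$. By Slepian's inequality, $\Pi_T(0)$ is supermultiplicative. It is positive for small $T$ by continuity of $G$, so the limit exists and is finite.

On $n$ points with a large fixed spacing, the covariance of $G$ lies between $\frac12I$ and $\frac32I$. Its density is therefore at most $3^{n/2}$ times that of $\mathcal N(0,\frac32I)$. The negative orthant has probability at most $(\sqrt3/2)^n$, so $\theta_\nu>0$.

Increasing the spacing makes all these correlations arbitrarily small. Slepian's comparison with equicorrelated normal variables then gives the last assertion.

The function $h(t)=\sum_{j=0}^{\lceil T\rceil}\varrho_\nu(t-j)$ is at least $c$ on $[0,T]$. Its squared Cameron–Martin norm is at most $CT$ for $T\ge1$. Shifting by $\epsilon h/c$ and applying Hölder's inequality gives

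$$\Pi_T(z+\epsilon)\le\Pi_T(z)^{1-\epsilon}e^{C\epsilon T},\qquad0<\epsilon<1.$$

Together with monotonicity in $z$, this proves the expansion. ∎

**Proof of Theorem 3.3, upper bound.** If $\Lambda_M=0$, then for every $t$,

$$2\partial_a\mathcal L(0,t)=Q(\tilde K_t)-\operatorname{tr}(S\tilde K_t)\le0.$$

Lemma A.1(a)–(d) and Lemma B.2(i) hold w.o.p. When they hold, this inequality forces $\max_iX_i\le\epsilon$. Since $T_+-T_-\sim\log M$, Lemmas B.2(ii) and C.1 give

$$\mathbb P(\Lambda_M=0)\le M^{-\theta_\nu+O(\epsilon)+o(1)}.$$

Let $\epsilon\downarrow0$.

**Proof of Theorem 3.3, lower bound.** Condition on states satisfying all of Lemma A.1, which has probability tending to one.

For a set $\mathcal P$ of parameters $(a,t)$, let $\mathcal C(\mathcal P)$ be the set of $\xi$ for which $\mathcal L\le0$ on $\mathcal P$ with both choices $\zeta=\pm\beta+W\xi$. By the first expression in (B.1) and $H\succeq0$, this set is closed, convex and symmetric. By (P2), we may cover the parameter space by pieces and multiply their probabilities. We use Lemma B.1 with $\delta=1/8$.

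*The middle scales.* Take $t\in\mathcal T$ and all $a$. The bound (B.5) holds on this range w.o.p. By Lemma B.2(i), the event $\max_iX_i\le-\epsilon$ implies $Q(\tilde K_t)\le0$ on $\mathcal T$ for both signs, up to an event of probability smaller than every power of $M$. By Lemmas B.2(ii) and C.1, this piece has probability at least $M^{-\theta_\nu-O(\epsilon)-o(1)}$.

*The transition and smallest scales.* Fix a large integer $j_0$ and a small $\eta>0$. The set $[j_0,T_-]\cup[T_+,\infty)$ is covered by $O(\log\ell)$ intervals in $[j_0,\infty)$ that are $\eta$-short. Take one of them, with all $a$, and let $A$ be as in (B.3).

By Lemma A.1(d), the ratio $\|A\|/\|A\|_F$ is small when $j_0$ is large. Lyapunov's central limit theorem then gives

$$\mathbb P(\xi^\top A\xi-\operatorname{tr}A\le-\|A\|_F)\ge1/5.$$

By (B.3) with $p=1$, the remainder exceeds $\|A\|_F$ for at least one sign with probability at most $1/20$, provided $\eta$ is small and $j_0$ is large. For large $j_0$, the exceptional events of (B.5), over all $j\ge j_0$ and both signs, also have total probability at most $1/20$. Each of these pieces therefore has probability at least $1/10$.

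*The largest scales.* For $t\le j_0$, we have $\|\tilde K_t\|\ge\|\tilde K_t\|_F^2/\operatorname{tr}\tilde K_t\ge cM$. By Lemma B.1(i), the piece $t\le j_0$, $a\ge a_0/M$ has probability at least $1/2$ when $a_0$ is a large constant.

For $t\le j_0$ and $a\le a_0/M$, the eigenvalues of $a\tilde K_t$ are bounded. So $\log\det(I+a\tilde K_t)\ge ca\operatorname{tr}\tilde K_t$, and (A.1) gives

$$
2\mathcal L(a,t)\le a\,(C_1\zeta^\top\tilde K_0\zeta-c_1M).\tag{C.1}
$$

We have $\beta^\top\tilde K_0\beta\le C\operatorname{tr}(S\tilde K_0)=o(M)$. It therefore suffices that $\xi^\top W\tilde K_0W\xi\le c_2M$, for a small constant $c_2$.

The eigenvalues of $W\tilde K_0W$ are at most those of $K_0$. By (A.4), for a large fixed $m$, the eigendirections beyond the $m$-th contribute at most $c_2M/2$ with probability at least $1/2$. Independently, the first $m$ contribute at most $c_2M/2$ with probability bounded below. So this last piece has probability at least $c$.

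Multiplying the probabilities of all pieces gives

$$\mathbb P(\Lambda_M=0)\ge c\,10^{-C\log\ell}M^{-\theta_\nu-O(\epsilon)-o(1)}.$$

Since $10^{-C\log\ell}=M^{-o(1)}$, letting $\epsilon\downarrow0$ completes the proof. ∎

**Proof of Proposition 3.4.** Let $\vartheta$ denote the hyperparameters of the other prior, and let $\tau$ be the fitted noise variance. For each $(\vartheta,\tau)$, define $W,S,\zeta,Q$ using $P=P_\vartheta/\tau$. The Matérn RKHS norms are uniformly equivalent on the compact parameter set, so all constants above are uniform. The variables $X_i$ do not depend on $(\vartheta,\tau)$.

By (A.4) and the moment bound for $Q$, w.o.p.

$$\operatorname{tr}W^2=dNM+O(\sqrt M),\qquad\zeta^\top W^2\zeta=dNM+O(\ell^2\sqrt M).$$

These estimates hold w.o.p. simultaneously in $(\vartheta,\tau)$, and so does Lemma B.2(i) at the grid points. Indeed, on $\{|\xi|\le M\}$ the quantities involved have Lipschitz constants polynomial in $M$, so a union bound over a net of polynomial size suffices.

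At $a=0$, the derivatives of the NLML in $\tau$ and in $a$ are, respectively,

$$\frac{\tau\operatorname{tr}W^2-\zeta^\top W^2\zeta}{2\tau^2},\qquad\frac{\tau\operatorname{tr}\tilde K_t-\zeta^\top\tilde K_t\zeta}{2\tau^2}.$$

At a global minimizer with $a=0$, the first expression forces $|\tau-1|\le C\ell^2/\sqrt M$. The second must be nonnegative for every $t$. Thus

$$Q(\tilde K_{t_i})\le\operatorname{tr}(S\tilde K_{t_i})+C\ell^2\sqrt M=o(\kappa_{t_i}),$$

and $\max_iX_i\le\epsilon$. We conclude as in the upper bound of Theorem 3.3. ∎

## Appendix D. Proof of the evidence threshold

We prove Theorem 3.5, conditioning on Lemma A.1. Fix a small $\delta>0$.

*Lower bound.* Put $z=(1-\delta)\sqrt{2\log\ell}$. By Lemmas B.2 and C.1, with probability tending to one some grid point $t$ satisfies $Q(\tilde K_t)\ge(z-o(1))\kappa_t$. At this point, $\|\tilde K_t\|_F^2=(\frac12+o(1))\kappa_t^2$.

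Choose $a=2z/\kappa_t$. Then $y=o(1)$ and $\operatorname{tr}(SH)\le a\operatorname{tr}(S\tilde K_t)=o(1)$. By (B.4),

$$\Lambda_M\ge\tfrac12(1-4\delta-o(1))z^2=(1-O(\delta))\log\ell.$$

*Upper bound.* Choose $j_0$ so large that (B.5) holds on all cells $j\ge j_0$, outside an event of arbitrarily small probability. We consider three ranges.

For $t\le j_0$, Lemma B.1(i) excludes a positive gain at $a\ge a_0/M$, with probability arbitrarily close to one when $a_0$ is large. For $a\le a_0/M$, the bound (C.1) shows that the gain is $O_{\mathbb P}(1)$.

For $j_0\le t\le2\log\log\ell$, apply (B.2) on each cell with $x=(\log\ell)^{1/3}$. With probability tending to one, $Q(\tilde K_t)\le Cx\|\tilde K_t\|_F$ throughout this range. By (B.5), the gain is $o(\log\ell)$.

Cover the remaining half-line by $O(\ell\log\ell)$ intervals that are $(1/\log\ell)$-short. On this range, $\|\tilde K_t\|\le C\|\tilde K_t\|_F/\log\ell$. Put $x=(1+\delta)\log\ell$. Apply the sharp tail bound in (P1) at each left endpoint, and (B.3) with $p=x$. Outside an event of probability $O(\ell^{-\delta}\log\ell)$, we obtain

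$$Q(\tilde K_t)\le(2+o(1))\sqrt x\,\|\tilde K_t\|_F$$

throughout the half-line. By (B.5), the gain there is at most $(1+o(1))x/(1-4\delta)$.

Since $\log\ell=\log\log M$, letting $\delta\downarrow0$ proves the theorem. ∎

## Appendix E. Proof of the detection rate

**Proof of Theorem 3.6(1).** Choose $t$ and $a$ by

$$e^{-t}=(\sqrt{\log\ell}/M)^{2/(4s+1)},\qquad a=\sqrt{\log\ell}/\kappa_t.$$

Then $t\in\mathcal T$, $e^{-st}=\varepsilon_M(s)$ and $a\|K_t\|=o(1)$. Let $\mathbf f$ be the stacked force of $\phi$. Keep the notation $\zeta=\beta+W\xi$, so that $WZ=W\mathbf f+\zeta$. All estimates below hold with probability tending to one, uniformly over the class.

Put $\mu=(W\mathbf f)^\top HW\mathbf f$. The gain satisfies

$$2\mathcal L=\mu+2(W\mathbf f)^\top H\zeta+Q(H)-\operatorname{tr}(SH)-\Delta.$$

The cross term is $O_{\mathbb P}(\sqrt\mu)$, because $H^2\preceq H$ and $|\beta|\le C$. Also $Q(H)=O_{\mathbb P}(\sqrt{\log\ell})$, $\operatorname{tr}(SH)=o(1)$ and $\Delta\le\log\ell$. Hence

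$$2\mathcal L\ge\mu/2-2\log\ell,\qquad\mu\ge\tfrac a2\,\big|K_t^{1/2}(I-S)\mathbf f\big|^2.\tag{E.1}$$

Let $\psi$ be the Fourier truncation of $\phi$ to frequencies $|\lambda|\le e^t$. Then $\|\phi-\psi\|_2\le CB\varepsilon_M(s)$ and $\|\psi\|_\infty\le CB$. The squared norm of $\psi$ in the RKHS of $k_t$ is at most $Ce^t\|\phi\|_2^2$.

For large $C_0$, (A.3) and Cauchy–Schwarz give $\mathcal I(\phi,\psi)\ge\mathcal I(\phi,\phi)/2$. The sum $\sum_m\langle f_\phi(Y_m),f_\psi(Y_m)\rangle$ has variance at most $CM\mathcal I(\phi,\phi)$, and $M\mathcal I(\phi,\phi)\to\infty$. By Chebyshev's inequality, this sum is at least $M\|\phi\|_q^2/4$. Cauchy–Schwarz in the RKHS now gives

$$\mathbf f^\top K_t\mathbf f\ge cM^2e^{-t}\frac{\|\phi\|_q^4}{\|\phi\|_2^2}\ge c_BM^2e^{-t}\|\phi\|_q^2.$$

On the other hand,

$$|K_t^{1/2}S\mathbf f|^2\le\operatorname{tr}(SK_t)|\mathbf f|^2=O_{\mathbb P}\big(\ell^2M^{3/2}\|\phi\|_q^2\big).$$

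This is negligible by comparison, since $s\ge1$ implies $e^{-t}\ge M^{-2/5}$. Therefore

$$\mu\ge c\sqrt{\log\ell}\,Me^{-t/2}\|\phi\|_q^2\ge cC_0^2\log\ell.$$

For large $C_0$, the claim follows from (E.1). ∎

**Proof of Theorem 3.6(2).** We use a mixture over scales, following [10]. Fix a compact interval $J$ of positive length on which $q\ge q_0>0$, and take $B\ge q_0^{-1/2}$.

There are at least $c\ell$ consecutive integers $j$ for which

$$2^{-j}=(\sqrt{\log\ell}/M)^{2/(4s(j)+1)}\qquad\text{with }s(j)\in[s_1,s_2].$$

Choose such a $j$ uniformly at random. With a fixed nonzero $\chi\in C_c^\infty(0,1)$ and independent random signs $\epsilon_i$, set

$$\phi(r)=\eta\,2^{-js(j)}\sum_i\epsilon_i\,\chi(2^jr-i),$$

where the sum runs over the bumps supported in $J$. For a small constant $\eta$, every such function belongs to $\mathcal K_{s(j)}(B,c_0\varepsilon_M(s(j)))$ with $c_0=c\eta$.

Let $\mathcal R$ be the likelihood ratio of this mixture against $\phi=0$, with the same $\phi^\circ$. For two independent draws $\phi,\bar\phi$,

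$$\mathbb E_0\mathcal R^2=\mathbb E\big(\mathbb E_Ye^{\langle f_\phi(Y),f_{\bar\phi}(Y)\rangle}\big)^M\le(1+o(1))\,\mathbb Ee^{M\mathcal I(\phi,\bar\phi)}.$$

The inequality uses $M\|\phi\|_\infty^2\|\bar\phi\|_\infty^2\le CM\varepsilon_M(1)^4\to0$.

Given the scales $j,j'$ of the two draws, write $M\mathcal I(\phi,\bar\phi)=\epsilon^\top A\bar\epsilon$. The bumps at each scale are disjoint, so (A.3) gives

$$\|A\|\le C\eta^2\sqrt{\log\ell}\;2^{-(j+j')/4}=o(1).$$

Moreover, $\operatorname{rank}A\le C2^{\min(j,j')}$. Comparing the signs with Gaussian variables,

$$\mathbb Ee^{\epsilon^\top A\bar\epsilon}\le\det(I-A^\top A)^{-1/2}\le e^{\|A\|_F^2}\le\exp\big(C\eta^4\,2^{-|j-j'|/2}\log\ell\big).$$

The pairs with $|j-j'|\le\log\ell$ contribute at most $C\ell^{C\eta^4-1}\log\ell$, which tends to zero for small $\eta$. The remaining pairs contribute at most $1+o(1)$.

Thus $\mathbb E_0\mathcal R^2\to1$, and the total variation distance between the mixture and the null tends to zero. The sum of the two error probabilities of any rule is therefore at least $1-o(1)$. ∎
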